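# A WORST-CASE COMPARISON OF RECURSIVE BALANCING AND GENERAL MULTILEVEL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the second coarse solve of the balancing preconditioner is wasted when the coarse problems are treated recursively. We consider symmetric positive definite Galerkin hierarchies of arbitrary dimension. On level $j$ the preconditioned matrix has eigenvalues at most one, and the nonzero eigenvalues of its deflated version are at least $1/K_j$. We prove an explicit lower bound for the worst-case $A$-norm error of every method that combines level corrections linearly and applies the preconditioner of level $j$ at most $N_j$ times, in a prescribed order. If all quotients $N_{j+1}/N_j$ are even integers, the bound is attained exactly by conjugate gradients with a recursive balancing preconditioner in product form. For the quotient two, the recursion needs only a scalar factor in each coarse call. If semidefinite preconditioners are admitted, the bound holds with $N_j+\frac12$ in place of $N_j$ even when the order is chosen deterministically from computed energy inner products. Finally, for $K_j\ge2$ and step costs that do not increase toward the coarse levels, we determine the least worst-case work within a factor of ten.

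**Key words.** balancing, deflation, multilevel methods, conjugate gradients, inexact coarse solves, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Let

$$Ax=b$$

be a linear system with a symmetric positive definite matrix. The conjugate gradient method (CG) for this system is often combined with a preconditioner $M$ and a coarse space, spanned by the columns of a full rank matrix $Z$. With $E=Z^TAZ$ and $Q=ZE^{-1}Z^T$, the deflation projection and Mandel's balancing preconditioner [7] are

$$P_D=I-AQ,\qquad P_B=P_D^TM^{-1}P_D+Q. \tag{1.1}$$

Deflation calls the coarse solver once per iteration, and balancing in this form calls it twice.

Nabben and Vuik [8] showed that the second call gains nothing if the coarse solves are exact. The spectrum of $P_BA$ is that of $M^{-1}P_DA$ with the zeros changed to ones, and from a zero start the error of deflated CG is never the larger one. For large $E$ they suggest an iterative or recursive coarse solver. In their experiments with perturbed coarse solves, only the method with two calls is robust. They also observe that balancing depends on the relative scaling of its two parts.

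In a recursion the second call is a substantial expense, since it doubles the number of visits from each level to the next. This leads to the question of this paper. *Could another multilevel method make better use of the same number of steps on each level?*

For an inexact $Q$ we use balancing in the product form

$$B=(I-QA)M^{-1}(I-AQ)+2Q-QAQ, \tag{1.2}$$

so that $I-BA=(I-QA)(I-M^{-1}A)(I-QA)$. It needs two applications of $Q$ and one of $M^{-1}$, and it equals $P_B$ if $Q$ is exact.

Suppose that there are $J$ preconditioned levels, followed by one that is solved exactly. Assume only that on level $j$ the preconditioned matrix has eigenvalues at most one, and that the deflated one has nonzero eigenvalues at least $1/K_j$. Allow $N_j$ applications of the preconditioner on level $j$, and define

$$\Lambda_{J+1}=\infty,\qquad \tanh\frac{\Lambda_j}{2N_j}=\frac1{\sqrt{K_j}}\tanh\frac{\Lambda_{j+1}}{2N_j},\quad j=J,\dots,1. \tag{1.3}$$

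We prove that no prescribed order of the steps, and no linear combination of their results, has a worst-case relative error below $1/\cosh\Lambda_1$. If all $N_{j+1}/N_j$ are even integers, CG with a recursive version of (1.2) attains this value. In particular, suitably scaled recursive balancing is exactly worst-case optimal for the budget $N_j=2^{j-1}N_1$ that it uses.

The closest earlier work is the algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski [1]; see also [9]. As an upper bound, (1.3) is their Chebyshev recursion in other variables. The form (1.2) reaches it with one application of $M^{-1}$ per visit, and this makes the count exact. Our proof of the upper bound is a standard perturbation argument, as in Notay [11], and overscaling a coarse correction is an idea found in Blaheta [2]. Nonlinear cycles are studied in [3, 12], optimized smoothers within given cycles in [5, 6], and particular two-level methods in [4, 13, 14]. These papers analyze specified algorithms. A sharp lower bound for all algorithms is classical for one level [10], but we know of none for a hierarchy. Such a bound is the main contribution here.

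The upper bound is proved in section 2 and the lower bound in section 3. In section 4 we count the coarse calls and the work that are needed. It turns out that, under our assumptions, the classical AMLI condition for level-independent work cannot be relaxed by any other cycle.

## 2. Spectral properties

In section 2.1 we describe the problems. The recursive preconditioner is analyzed in section 2.2.

### 2.1. Notation and assumptions

Real eigenvalues $\lambda_i$ are numbered in increasing order, and $\preceq$ is the semidefinite order. We write $T_d$ for the Chebyshev polynomial of degree $d$. Numbers $K_1,\dots,K_J>1$ and positive integers $N_1,\dots,N_J$ are given. Arithmetic is exact.

Let $A_1=A$ and $A_{j+1}=Z_j^TA_jZ_j$, where $Z_j\in\mathbb R^{n_j\times n_{j+1}}$ has rank $n_{j+1}<n_j$. Let $P_{D,j}$ be the deflation projection formed from $A_j$ and $Z_j$.

**Definition 2.1.** *A problem in the class $\mathcal P$ consists of such a hierarchy, of any dimensions, a vector $b\neq0$, and symmetric positive definite matrices $M_j^{-1}$ with*

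$$\lambda_{n_j}(M_j^{-1}A_j)\le1,\qquad \lambda_{n_{j+1}+1}(M_j^{-1}P_{D,j}A_j)\ge\frac1{K_j},\qquad j=1,\dots,J. \tag{2.1}$$

*In the larger class $\mathcal P_0$, the matrices denoted by $M_j^{-1}$ may be positive semidefinite.*

We shall mostly use a form without coordinates. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $A$-inner product and its norm. Put $M_{J+1}=A_{J+1}$ and

$$Y_1=I,\qquad Y_{j+1}=Y_jZ_j,\qquad V_j=\operatorname{Im}Y_j,\qquad H_j=Y_jM_j^{-1}Y_j^TA.$$

Then $H_j$ is self-adjoint with range in $V_j$, and $H_{J+1}$ is the orthogonal projection onto $V_{J+1}$. The matrix $P_D^T$ is the $A$-orthogonal projection onto $(\operatorname{Im}Z)^\perp$, and $M^{-1}P_DA=M^{-1}AP_D^T$ has the same eigenvalues as $P_D^TM^{-1}AP_D^T$. Hence (2.1) is equivalent to

$$0\preceq H_j\preceq I,\qquad \langle H_jv,v\rangle\ge\|v\|^2/K_j\quad\text{for }v\in V_j\cap V_{j+1}^\perp. \tag{2.2}$$

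Conversely, nested finite-dimensional inner product spaces, operators with these properties, and a solution $x\ne0$ give a problem in $\mathcal P_0$ once bases are chosen. It lies in $\mathcal P$ if each $H_j$ is positive definite on $V_j$.

### 2.2. The recursive preconditioner

We begin with a single inexact coarse solver and omit the level index.

**Lemma 2.2.** *Let $A$, $M^{-1}\succeq0$, and $Z$ satisfy* (2.1) *with constant $K$. Let $C$ be symmetric with $\|I-CE\|_E\le\delta<1$, and form* (1.2) *with $Q=ZCZ^T$. Then the spectrum of $BA$ lies in $[(1-\delta^2)/K,\,1]$.*

*Proof.* Put $S=I-M^{-1}A$ and $F=I-QA$, and let $P$ be the exact projection $P_D^T$. By (2.2), $0\preceq S\preceq I$ and $\|PSP\|\le1-1/K$. The self-adjoint operator $F$ is the identity on the range of $P$, and $FZ=Z(I-CE)$. Therefore $F^2\preceq\delta^2I+(1-\delta^2)P$. Now $I-BA=FSF\succeq0$, and

$$\|FSF\|=\|S^{1/2}F^2S^{1/2}\|\le\delta^2+(1-\delta^2)\|PSP\|\le1-\frac{1-\delta^2}K.\qquad\square$$

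Put $\kappa_j=\coth^2(\Lambda_j/(2N_j))$. Then

$$\kappa_j=K_j\coth^2\frac{\Lambda_{j+1}}{2N_j},\qquad T_d\Big(\frac{\kappa_j+1}{\kappa_j-1}\Big)=\cosh\frac{d\Lambda_j}{N_j}. \tag{2.3}$$

Suppose that $d_j=N_{j+1}/(2N_j)$ is an integer for each $j<J$. We define $B_j$ by (1.2) with $A_j$, $M_j^{-1}$, and $Q=Z_jC_{j+1}Z_j^T$. Here $C_{J+1}=A_{J+1}^{-1}$, and for $j<J$

$$I-C_{j+1}A_{j+1}=T_{d_j}\Big(\frac{(\kappa_{j+1}+1)I-2\kappa_{j+1}B_{j+1}A_{j+1}}{\kappa_{j+1}-1}\Big)\Big/\,T_{d_j}\Big(\frac{\kappa_{j+1}+1}{\kappa_{j+1}-1}\Big).$$

Thus a coarse call consists of $d_j$ Chebyshev steps with $B_{j+1}$. For $d_j=1$ it is a single scaled call:

$$C_{j+1}=\frac{2\kappa_{j+1}}{\kappa_{j+1}+1}B_{j+1},\qquad \kappa_j=K_j\frac{(\kappa_{j+1}+1)^2}{4\kappa_{j+1}}. \tag{2.4}$$

**Theorem 2.3.** *Let all $N_{j+1}/N_j$ be even integers. For every problem in $\mathcal P_0$, the spectrum of $B_jA_j$ lies in $[1/\kappa_j,1]$. The CG iterate $x_{N_1}$, with preconditioner $B_1$ and start vector zero, needs at most $N_j$ applications of $M_j^{-1}$ and satisfies*

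$$\|x-x_{N_1}\|\le\|x\|/\cosh\Lambda_1.$$

*Proof.* For $j=J$ apply Lemma 2.2 with $\delta=0$. If the spectral claim holds on level $j+1$, then $C_{j+1}$ is symmetric, and by (2.3) the lemma applies with $1/\delta=\cosh(\Lambda_{j+1}/(2N_j))$. Since $(1-\delta^2)/K_j=1/\kappa_j$, the claim holds on level $j$.

The Chebyshev bound for CG and (2.3) give the error estimate. The iterate requires $N_1$ applications of $B_1$. Each application of $B_j$ uses $M_j^{-1}$ once and, for $j<J$, uses $B_{j+1}$ exactly $2d_j$ times. $\square$

## 3. Comparing the errors of arbitrary methods

We now show that Theorem 2.3 cannot be improved. The hard problems are built from the coarsest level upward.

### 3.1. Multilevel methods and preliminary results

The correction that level $j$ computes for an approximation $u$ is $Y_jM_j^{-1}Y_j^T(b-Au)=H_j(x-u)$.

**Definition 3.1.** *A schedule is a finite sequence $\omega=(\omega_1,\dots,\omega_\tau)$ of levels in which each $j\le J$ occurs at most $N_j$ times. Level $J+1$ may occur any number of times. Its search spaces are*

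$$X_0=\{0\},\qquad X_t=X_{t-1}+H_{\omega_t}\big(\operatorname{span}\{x\}+X_{t-1}\big).$$

*A multilevel method with schedule $\omega$ is any rule that returns an element of $X_\tau$. We put $\varepsilon(\omega)=\operatorname{dist}(x,X_\tau)/\|x\|$.*

The coefficients may depend on the problem in any way, and all earlier vectors may be kept. The definition covers additive and multiplicative cycles, polynomial smoothing, AMLI, nested Krylov cycles with fixed numbers of inner steps, and the method of Theorem 2.3. It does not cover methods that set up new preconditioners or coarse spaces from the matrix entries.

Distances will be computed from the identity

$$\|x\|^2-\operatorname{dist}(x,X)^2=\max_{v\in X}\big(2\langle x,v\rangle-\|v\|^2\big). \tag{3.1}$$

We also use the Sobolev norm $\|f\|_1^2=\int_0^\Delta(f'^2+f^2)$. The following facts are obtained by solving $f''=f$.

**Lemma 3.2.** *Let $\Delta,\gamma>0$.*

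(a) *The minimum of $\|f\|_1^2$ subject to $f(0)=p$ and $f(\Delta)=q$ is*
$$\tfrac12\tanh(\Delta/2)(p+q)^2+\tfrac12\coth(\Delta/2)(p-q)^2.$$

(b) *If $f=p$ at one end, the minimum is $p^2\tanh\Delta$ when the other end is free, and $p^2\coth\Delta$ when $f=0$ there.*

(c) *The maximum of $2cf(0)-\gamma\|f\|_1^2$ is $(c^2/\gamma)\coth\Delta$. Subject to $f(\Delta)=p$ it is*
$$\frac{c^2}\gamma\tanh\Delta+\frac{2cp}{\cosh\Delta}-\gamma p^2\tanh\Delta.$$

(d) *The functions that represent evaluation at $s$ and at $s'\ge s$ have inner product $\cosh s\,\cosh(\Delta-s')/\sinh\Delta$.*

For one level we use the classical tridiagonal example; compare [10].

**Lemma 3.3.** *For $J=1$ there is a problem in $\mathcal P$ with $\|x\|^2=\coth\Lambda_1$ and $\varepsilon(\omega)\ge1/\cosh\Lambda_1$ for every schedule.*

*Proof.* Write $K=K_1$ and $m=N_1$. For unknowns $u_0,\dots,u_m,u_*$ put

$$u^TAu=\frac12\sum_{k=1}^m\Big(\frac{(u_{k-1}+u_k)^2}{\sqrt K}+\sqrt K(u_{k-1}-u_k)^2\Big)+u_*^2,$$

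$$u^TMu=\sqrt K\sum_{k=1}^m(u_{k-1}^2+u_k^2)+u_*^2.$$

Then $M/K\preceq A\preceq M$. Let $b^Tu=u_0$, and let $Z$ be the unit vector of $u_*$. Coarse steps return zero. As $A$ is tridiagonal and $M$ is diagonal, all vectors in $X_\tau$ have $u_m=0$.

By Lemma 3.2(a), $u^TAu-u_*^2$ is the least $\|f\|_1^2$ of a function on $[0,\Lambda_1]$ with values $u_k$ at the points $k\Lambda_1/m$. By (3.1) and Lemma 3.2(c), $\|x\|^2=\coth\Lambda_1$ and $\|x\|^2-\operatorname{dist}(x,X_\tau)^2\le\tanh\Lambda_1$. Hence $\varepsilon(\omega)^2\ge1-\tanh^2\Lambda_1$. $\square$

### 3.2. Adding a finer level

For $K>1$ and $s\ge0$ put

$$\theta=1-\frac1K,\qquad \psi_K(s)=\operatorname{artanh}\frac{\tanh s}{\sqrt K}.$$

Since $\psi_K'(s)=K^{-1/2}/(1+\theta\sinh^2s)$, the function $\psi_K$ is increasing and strictly concave. The recursion (1.3) reads $\Lambda_j=2N_j\psi_{K_j}(\Lambda_{j+1}/(2N_j))$.

The next lemma is the main step. The best-approximation errors of any coarse problem can be identified with points of an interval. The fine steps cut this interval into pieces, and we construct a fine level that shortens each piece.

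**Lemma 3.4.** *Let $\omega$ contain exactly $m\ge1$ steps on level $1$, and let $\omega'$ be obtained by deleting them. Suppose that a problem on the levels $2,\dots,J+1$ has $\varepsilon(\omega')\ge1/\cosh L$, where $0<L<\infty$. Then for every $K>1$ one can add a level $1$, with a semidefinite $H_1$ satisfying* (2.2) *for the constant $K$, and choose a solution such that*

$$\varepsilon(\omega)\ge1/\cosh\big(2m\,\psi_K(L/(2m))\big).$$

*Proof.* *Step 1: the coarse errors.* Let $U$ be the space of the given problem, $y$ its solution, and $X'_t$ its search spaces. Scale $y$ so that $\|y\|^2=\coth L$. For $1\le k\le m$, let $t_k$ be the number of steps of $\omega'$ that precede the $k$th step on level $1$. Let $t_0=0$, and let $t_{m+1}$ be the length of $\omega'$.

Denote by $y_k$ the orthogonal projection of $y$ onto $X'_{t_k}$. By assumption $\|y_{m+1}\|^2\le\tanh L$. So we can define $0=s_0\le s_1\le\dots\le s_{m+1}\le L$ and vectors $g_k$ by

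$$\|y_k\|^2=\tanh s_k,\qquad g_k=\cosh s_k\,(y-y_k).$$

Then $g_0=y$ and

$$g_k\in\operatorname{span}\{y\}+X'_{t_k},\qquad g_k\perp X'_{t_k}. \tag{3.2}$$

The search spaces are nested, so for $i\le k$

$$\langle g_i,g_k\rangle=\cosh s_i\cosh s_k\,(\coth L-\tanh s_k)=\frac{\cosh s_i\cosh(L-s_k)}{\sinh L}.$$

This is the Gram matrix in Lemma 3.2(d). Hence the span of the $g_k$ is isometric to the span of the functions that represent evaluation at the $s_k$. By projecting onto the first span, we find for each $u\in U$ a function $f$ on $[0,L]$ with

$$f(s_k)=\langle g_k,u\rangle,\qquad k=0,\dots,m+1, \tag{3.3}$$

and $\|f\|_1\le\|u\|$. In the same way, for each $f$ there is a $u$ with (3.3) and $\|u\|\le\|f\|_1$.

*Step 2: the new level.* The points $s_1,\dots,s_m$ divide $[0,L]$ into pieces of lengths $\Delta_k=s_k-s_{k-1}$, $1\le k\le m$, and $\Delta_{m+1}=L-s_m$. Put

$$h_1=\sqrt{\theta\tanh\Delta_1}\;g_1,\qquad h_{m+1}=\sqrt{\theta\tanh\Delta_{m+1}}\;g_m,$$

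$$h_k=\sqrt{\tfrac\theta2\tanh(\Delta_k/2)}\;(g_{k-1}+g_k),\qquad 2\le k\le m. \tag{3.4}$$

Apply Lemma 3.2(b) on the two outer pieces and Lemma 3.2(a) on the others to the function in (3.3). This gives $\sum_k\langle h_k,u\rangle^2\le\theta\|u\|^2$.

On $V=U\times\mathbb R^{m+1}$ define

$$\|(u,\xi)\|^2=\|u\|^2-2\sum_{k=1}^{m+1}\xi_k\langle h_k,u\rangle+\|\xi\|_2^2. \tag{3.5}$$

This form is at least $\|u\|^2-2\sqrt\theta\|u\|\|\xi\|_2+\|\xi\|_2^2$. So it is positive definite and at least $\|\xi\|_2^2/K$.

Identify $U$ with $U\times\{0\}$, and let $\Pi$ be the orthogonal projection onto it. Extend the given operators to $V$ as $H_j\Pi$. Let $H_1$ be the orthogonal projection onto $\{0\}\times\mathbb R^{m+1}$. If $v=(u,\xi)$ is orthogonal to $U$, then

$$\|v\|^2=\langle H_1v,(0,\xi)\rangle\le\|H_1v\|\,\|\xi\|_2\le\sqrt K\,\|H_1v\|\,\|v\|.$$

As $\langle H_1v,v\rangle=\|H_1v\|^2$, this proves (2.2). Define the solution $x\in V$ by

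$$\langle x,(u,\xi)\rangle=\langle y,u\rangle+\beta\xi_1,\qquad \beta=\sinh\Delta_1\sqrt{\theta\tanh\Delta_1}. \tag{3.6}$$

*Step 3: the search spaces.* We claim that after $t$ steps of $\omega'$ and $k$ steps on level $1$, every vector $(u,\xi)$ in the search space has

$$u\in X'_t,\qquad \xi_i=0\ \text{ for }i>k. \tag{3.7}$$

This is true at the start. For such a vector and $v=\alpha x-(u,\xi)$, (3.5) and (3.6) give

$$\Pi v=\alpha y-u+\sum_{i\le k}\xi_ih_i,\qquad H_1v=(0,\zeta),\quad \zeta_i=\alpha\beta\delta_{i1}+\langle h_i,u\rangle-\xi_i, \tag{3.8}$$

where $\delta_{i1}$ is the Kronecker symbol. Since $t\ge t_k$, (3.2) shows that $\Pi v\in\operatorname{span}\{y\}+X'_t$. So the next step of $\omega'$ maps $v$ into $X'_{t+1}$.

If the next step is on level $1$, then $t=t_{k+1}$. For $i\ge k+2$ the vector $h_i$ is a combination of $g_{k+1},\dots,g_m$, which are orthogonal to $u$. Hence $\zeta_i=0$, and (3.7) follows by induction.

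*Step 4: the energies.* For $v=(u,\xi)$ we have

$$2\langle x,v\rangle-\|v\|^2=2\langle g_0,u\rangle-\|u\|^2+\sum_{k=1}^{m+1}\Big(2\xi_k\big(\langle h_k,u\rangle+\beta\delta_{k1}\big)-\xi_k^2\Big).$$

For a function $f$ on $[0,L]$ write $p_k=f(s_k)$ and

$$\Psi(f)=2f(0)-\|f\|_1^2+\theta\tanh\Delta_1\,(p_1+\sinh\Delta_1)^2+\frac\theta2\sum_{k=2}^m\tanh\frac{\Delta_k}2\,(p_{k-1}+p_k)^2.$$

Maximizing over $\xi$ and using (3.3) in both directions, we obtain

$$\|x\|^2=\max_f\big(\Psi(f)+\theta p_m^2\tanh\Delta_{m+1}\big). \tag{3.9}$$

A vector in the final search space has $\xi_{m+1}=0$ and $\langle g_{m+1},u\rangle=0$. Its function $f$ vanishes at $s_{m+1}$ and may be replaced by zero on $[s_{m+1},L]$. Therefore

$$\|x\|^2-\operatorname{dist}(x,X_\tau)^2\le\max_{f(L)=0}\Psi(f). \tag{3.10}$$

*Step 5: a shorter interval.* Let $[0,L']$ consist of pieces of lengths

$$\Delta_1'=\psi_K(\Delta_1),\qquad \Delta_k'=2\psi_K(\Delta_k/2)\ \ (2\le k\le m),\qquad \Delta_{m+1}'=\psi_K(\Delta_{m+1}).$$

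On this interval consider

$$\Phi(f)=2cf(0)-K^{-1/2}\|f\|_1^2,\qquad c=(1+\theta\sinh^2\Delta_1)^{1/2}.$$

Note that $\cosh\Delta_1=c\cosh\Delta_1'$. Fix the values $p_1,\dots,p_m$ at the division points, and maximize on each piece by Lemma 3.2. The functionals in (3.9) and (3.10) give the following contributions.

- The first piece gives
$$c^2\tanh\Delta_1+\frac{2c^2p_1}{\cosh\Delta_1}-\frac{p_1^2}K\tanh\Delta_1.$$
- The piece $k$, $2\le k\le m$, gives
$$-\frac1{2K}\tanh\frac{\Delta_k}2\,(p_{k-1}+p_k)^2-\frac12\coth\frac{\Delta_k}2\,(p_{k-1}-p_k)^2.$$
- The last piece gives $-K^{-1}p_m^2\tanh\Delta_{m+1}$ in (3.9), and $-p_m^2\coth\Delta_{m+1}$ in (3.10).

By the definition of $\psi_K$, the functional $\Phi$ gives exactly the same contributions, with a free right end for (3.9) and with $f(L')=0$ for (3.10). A piece of length zero has length zero in both intervals and imposes the same constraint in both.

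By Lemma 3.2(c), the right-hand sides of (3.9) and (3.10) are thus

$$c^2\sqrt K\coth L'\qquad\text{and}\qquad c^2\sqrt K\tanh L'. \tag{3.11}$$

Hence $\varepsilon(\omega)\ge1/\cosh L'$. Finally, $L'$ is a sum of $2m$ values of $\psi_K$ whose arguments add up to $L$. By concavity, $L'\le2m\psi_K(L/(2m))$. $\square$

The operator $H_1$ just constructed is singular. Adding a small multiple of the identity is not a remedy, because a method can amplify the added term. We use additional unknowns instead.

**Lemma 3.5.** *Let level $1$ of a problem satisfy* (2.2) *with a constant $K'>1$. Let $K>K'$ and $m\ge1$. For all small $\eta>0$ there is a problem with the same coarser levels, and with a positive definite first operator satisfying* (2.2) *for the constant $K$, whose error is at least $(1-\eta)\varepsilon(\omega)$ for every schedule with at most $m$ steps on level $1$.*

*Proof.* Let $e$ be the first unit vector of $\mathbb R^{m+1}$. We first find a symmetric positive definite $R$ such that

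$$\|R-(I-ee^T)\|_2\le\eta,\qquad \operatorname{dist}(e,\mathcal K_m)\ge1-\eta,\qquad\text{where }\mathcal K_k=\operatorname{span}\{Re,\dots,R^ke\}.$$

Take $R_0=O\operatorname{diag}(0,\rho_1,\dots,\rho_m)O^T$. Here the $\rho_i$ are distinct and close to one, $O$ is orthogonal and close to $I$, and $O^Te$ has no zero entry. Then $R_0e,\dots,R_0^me$ are a basis of $(Oe)^\perp$, whose distance from $e$ is close to one. As these vectors are independent, their span varies continuously with $R_0$. So $R=R_0+\sigma I$ is suitable for small $\sigma>0$.

On $V_1\otimes\mathbb R^{m+1}$ take the solution $x\otimes e$. For $j\ge2$ take the subspaces $V_j\otimes e$ and the operators $H_j\otimes ee^T$. Put

$$\widehat H_1=\big(H_1\otimes ee^T+I\otimes R\big)/(1+\eta).$$

This operator is positive definite and at most $I$. On $(V_2\otimes e)^\perp$ its Rayleigh quotient is at least $(1/K'-\eta)/(1+\eta)$, which is at least $1/K$ for small $\eta$.

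Let $X_t$ be the old search spaces. By induction, after $t$ steps of which $k$ are on level $1$, the new search space lies in

$$X_t\otimes e+(\operatorname{span}\{x\}+X_t)\otimes\mathcal K_k.$$

Indeed, each $H_j\otimes ee^T$ acts on the first factor as in the old problem and returns to $e$, while $I\otimes R$ raises $k$ by one. Every final error therefore has the form $(x-u)\otimes e-z$ with $u\in X_\tau$ and $z\in V_1\otimes\mathcal K_m$. Its norm is at least $\|x-u\|\operatorname{dist}(e,\mathcal K_m)$. $\square$

### 3.3. The comparison theorem

**Theorem 3.6.** *For every schedule $\omega$,*

$$\sup_{\mathcal P}\varepsilon(\omega)\ge\frac1{\cosh\Lambda_1}.$$

*If all $N_{j+1}/N_j$ are even integers, then*

$$\min_\omega\,\sup_{\mathcal P}\varepsilon(\omega)=\frac1{\cosh\Lambda_1},$$

*and this is the worst-case relative error of $N_1$ CG steps with the recursive balancing preconditioner $B_1$ and start vector zero.*

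*Proof.* Appending steps enlarges the search space. So we may assume that $\omega$ is *full*, that is, each $j\le J$ occurs exactly $N_j$ times. Let $\omega^{(j)}$ consist of the steps on the levels $j,\dots,J+1$.

We claim that for each $L>\Lambda_j$ there is a problem on these levels, with positive definite preconditioners, such that $\varepsilon(\omega^{(j)})\ge1/\cosh L$. For $j=J$ this is Lemma 3.3. To pass from $j+1$ to $j$, apply Lemma 3.4 with a length slightly above $\Lambda_{j+1}$ and a constant slightly below $K_j$. Then apply Lemma 3.5 with a small $\eta$. The claim follows because $\psi_K(s)$ is continuous in $K$ and $s$.

The case $j=1$ is the lower bound, and Theorem 2.3 gives the equality. $\square$

The order of the steps matters. Let $J\ge2$, and let the schedule begin on level $1$, as a cycle with presmoothing does. Then $\Delta_1=0$ in Lemma 3.4, so only $2m-1$ values of $\psi_K$ remain. The lower bound therefore holds with $N_1-\frac12$ in place of $N_1$. By strict concavity, for even quotients every such method is strictly worse than recursive balancing in the worst case.

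Next we let a method choose its order during the computation. The space $X_t$ is spanned by the *generators*

$$H_{\omega_{i_k}}\cdots H_{\omega_{i_1}}x,\qquad 1\le i_1<\dots<i_k\le t,\quad k\ge1.$$

The *data at time $t$* are the numbers $v^TAv'$ and $b^Tv$ for all generators $v,v'$. An *adaptive method* determines $\omega_{t+1}$, or the decision to stop, as a function of $\omega_1,\dots,\omega_t$ and these data. It must respect the budget, take a bounded number of steps, and return an element of its final search space. The following proof is a resisting oracle argument, as is usual in information-based complexity [10].

**Theorem 3.7.** *Define $\Lambda_j^+$ by* (1.3) *with each $N_j$ replaced by $N_j+\frac12$. For every adaptive method there is a problem in $\mathcal P_0$ on which its relative error is at least $1/\cosh\Lambda_1^+$.*

*Proof.* By induction on the number of levels, we assign a problem to each full schedule so that the following hold.

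(i) There is an $L\in(0,\Lambda_1^+]$, which may depend on $\omega$, with $\|x\|^2=\coth L$ and $\varepsilon(\omega)\ge1/\cosh L$.

(ii) The data at time $t$ depend only on $\omega_1,\dots,\omega_t$.

Lemma 3.3 starts the induction. To add a level, follow Lemma 3.4 with the $L$ of the coarse problem, so that $y$ need not be rescaled. Make two changes: define $h_1$ by formula (3.4) with $k=1$, and put $\beta=0$.

The first piece is now treated like the middle pieces, with $p_0=f(0)$ fixed as well. Steps 2 and 3 remain valid, and we obtain (3.11) with $c=1$ and

$$L'=2\sum_{k=1}^m\psi_K(\Delta_k/2)+\psi_K(\Delta_{m+1})\le(2m+1)\,\psi_K\Big(\frac L{2m+1}\Big).$$

Multiplying $x$ by the fixed number $K^{-1/4}$ gives (i).

For (ii), note that the coarse data at time $t_k$ determine $y_k$ as a combination of coarse generators. They therefore determine $s_k$ and, for $k\le m$, the coefficients of $h_k$ in terms of $y$ and these generators. By (3.7), (3.8), and induction on time, every new generator has the form $(u,\xi)$, where $u$ is a combination of coarse generators and both its coefficients and $\xi$ are determined by the steps taken so far. By (3.5) and (3.6), the new data are determined as well. The vector $h_{m+1}$, which depends on $L$, does not enter because $\xi_{m+1}=0$.

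By (ii) we can run the adaptive method step by step, each time supplying the data that belong to the steps it has chosen. When it stops, extend its schedule to a full one. On the corresponding problem the method makes exactly these choices, and (i) bounds its error. $\square$

## 4. Coarse calls and work

### 4.1. One or two coarse calls

Suppose first that every level receives $N$ steps, as in a recursion with one coarse call. Then $\kappa_1=K_1\cdots K_J$ by (2.3). By Theorem 3.6, no such method has a better guarantee than $N$ CG steps with condition number $K_1\cdots K_J$. So no implementation of a one-call recursion is robust in the number of levels under (2.1) alone.

Now let $N_j=2^{j-1}N$ and $K_j=K$. The optimal error is $1/T_N((\kappa_1+1)/(\kappa_1-1))$, where $\kappa_1$ results from $J$ applications of the increasing map $\kappa\mapsto K(\kappa+1)^2/(4\kappa)$ to $\kappa=1$. There are three cases.

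- If $K<4$, then $\kappa_1$ increases with $J$ to the fixed point $\sqrt K/(2-\sqrt K)$. The scalar factor in (2.4) tends to $\sqrt K$.
- If $K=4$, the map is $\kappa\mapsto\kappa+2+1/\kappa$, so $\kappa_1\sim2J$.
- If $K>4$, then $\kappa_1\ge K(K/4)^{J-1}$.

Thus a method with this budget and a level-independent guarantee exists if and only if $K<4$. Without the scalar factor, Lemma 2.2 gives the map $\kappa\mapsto K\kappa^2/(2\kappa-1)$, whose iterates stay bounded only for $K<2$. Table 4.1 evaluates these formulas.

**Table 4.1.** *Condition numbers in the Chebyshev bound for $K=3$.*

| $J$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| One call, any method (lower bound) | 3 | 9 | 27 | 81 | 243 | $\infty$ |
| Unscaled balancing (upper bound) | 3 | 5.40 | 8.93 | 14.2 | 22.1 | $\infty$ |
| Scaled balancing (optimal for two calls) | 3 | 4 | 4.69 | 5.18 | 5.53 | 6.46 |

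### 4.2. The least work

Let a step on level $j\le J$ cost $w_j$. Denote by $W(\epsilon)$ the least value of $\sum_jw_jN_j$ over all budgets that admit a schedule with $\sup_{\mathcal P}\varepsilon(\omega)\le\epsilon$.

**Theorem 4.1.** *Let $K_j\ge2$, $w_1\ge\dots\ge w_J>0$, and $0<\epsilon\le\frac12$. Put*

$$\bar K_j=K_1\cdots K_j,\qquad G=\sum_{j=1}^J(w_j^2\bar K_j)^{1/3},\qquad D=\operatorname{arcosh}(1/\epsilon).$$

*Then*

$$\tfrac15\,G^{3/2}D\le W(\epsilon)\le2\,G^{3/2}D.$$

*Proof.* We use $s^{-2}+\frac23\le\coth^2s\le s^{-2}+1$. The right inequality is $\sinh s\ge s$. The left one is $(1-s^2/3)\sinh^2s\le s^2$, which follows from the power series. Inserting both into (2.3), and using $\frac23K_j-1\ge K_j/6$, gives

$$\frac{K_j}{24N_j^2}\le\frac1{\Lambda_j^2}-\frac{K_j}{\Lambda_{j+1}^2}\le\frac{K_j}{4N_j^2}.$$

Multiplying by $K_1\cdots K_{j-1}$ and summing, we get

$$\frac1{24}\sum_j\frac{\bar K_j}{N_j^2}\le\frac1{\Lambda_1^2}\le\frac14\sum_j\frac{\bar K_j}{N_j^2}. \tag{4.1}$$

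By Theorem 3.6, accuracy $\epsilon$ requires $\Lambda_1\ge D$. Hölder's inequality then gives

$$G\le\Big(\sum_jw_jN_j\Big)^{2/3}\Big(\sum_j\frac{\bar K_j}{N_j^2}\Big)^{1/3}\le\Big(\sum_jw_jN_j\Big)^{2/3}\Big(\frac{24}{D^2}\Big)^{1/3}.$$

This proves the lower bound.

For the upper bound put $N_j^*=\frac12DG^{1/2}(\bar K_j/w_j)^{1/3}$. These numbers increase with $j$, and $N_1^*\ge\frac12D\sqrt{K_1}>\frac12$. Round each up to a power of two, $N_j<2N_j^*$. Then $\Lambda_1\ge D$ by (4.1), and each $N_{j+1}/N_j$ is even or equal to one.

Where the quotient is even, define $B_j$ as in section 2.2. Where it is one, use pre- and postsmoothing:

$$I-B_jA_j=SFS,\qquad S=I-M_j^{-1}A_j,\qquad F=I-Z_jB_{j+1}Z_j^TA_j.$$

With $P$ as in Lemma 2.2, we have $0\preceq F\preceq(1-\kappa_{j+1}^{-1})I+\kappa_{j+1}^{-1}P$ and $\|SPS\|=\|PS^2P\|\le1-1/K_j$. So the spectrum of $B_jA_j$ lies in $[1/(K_j\kappa_{j+1}),1]=[1/\kappa_j,1]$.

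As in Theorem 2.3, $N_1$ CG steps now reach accuracy $\epsilon$. They cost at most $2\sum_jw_jN_j\le4\sum_jw_jN_j^*=2G^{3/2}D$. $\square$

For example, fix $K_j=K\ge2$ and let $w_j=w_1\rho^{1-j}$ with a coarsening ratio $\rho>1$. As $J$ grows, $W(\epsilon)/(w_1D)$ has the exact order

$$1\ \text{ if }\sqrt K<\rho,\qquad J^{3/2}\ \text{ if }\sqrt K=\rho,\qquad (\sqrt K/\rho)^J\ \text{ if }\sqrt K>\rho.$$

AMLI obtains level-independent work by placing its polynomial degree between $\sqrt K$ and $\rho$ [1]. Theorem 4.1 shows that $\sqrt K<\rho$ is necessary for every method in Definition 3.1.

## 5. Conclusions

We compared recursive balancing with all methods that combine the level corrections of a given hierarchy in a prescribed order. If only the two-level bounds (2.1) are known and the quotients $N_{j+1}/N_j$ are even, the best worst-case error is $1/\cosh\Lambda_1$, and CG with recursive balancing attains it. So the second coarse call, which is redundant for exact coarse solves, is used optimally in a recursion, provided that the product form and the scaling (2.4) are used. With semidefinite preconditioners admitted, an adaptive order as defined in section 3.3 gains at most half a step per level over this optimum.

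For other quotients we have a lower bound but have not determined the exact error. Randomized orders are not treated. The lower bounds concern the worst case under (2.1), and discretizations with further structure, such as elliptic regularity, can be solved faster.
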